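# A short proof of superlinear convergence for the $\mathcal{VU}$-algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the superlinear convergence theorem for the $\mathcal{VU}$-algorithm of Mifflin and Sagastizábal. As in their theorem, the convex objective has a strong minimizer, the prox-parameters and inverse Hessian estimates are bounded, the bundle tolerances tend to zero, and the $\mathcal U$-subspace and $\mathcal U$-Hessian estimates are asymptotically accurate. The proof uses one estimate for $\varepsilon$-subgradients near the minimizer and one inequality for approximate proximal points. Three of the original hypotheses are not needed: the existence of a primal-dual track, the accurate approximation of the dual track, and a rate of decrease for the tolerances.

**Keywords** Convex minimization, bundle methods, $\varepsilon$-subgradients, $\mathcal{VU}$-decomposition, superlinear convergence.

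## 1 Introduction and motivation

Let $f:\mathbb R^n\to\mathbb R$ be convex. To solve

$$\min_{x\in\mathbb R^n} f(x),$$

the $\mathcal{VU}$-algorithm of Mifflin and Sagastizábal [MS05] alternates two steps. The predictor is a Newton step in a subspace along which $f$ appears smooth. The corrector is an approximate proximal step, computed by a bundle subroutine. The method is an implementable form of a scheme of Lemaréchal, Oustry and Sagastizábal [LOS00], in which the subspaces are known exactly. The main result of [MS05], its Theorem 15, gives conditions for superlinear convergence.

The proof in [MS05] is built on a *primal-dual track*, a smooth trajectory of points and subgradients leading to the solution. It expands the track using results from [LOS00] and [MS02], and shows that exact proximal points lie on it. Four further lemmas then compare the computed quantities with those on the track. Identification of a smooth manifold also underlies the analyses of related methods in [DHM06] and [BIM23]. Later versions of the algorithm include a derivative-free one, proved globally convergent in [HPS20], and the proximal gradient method of [LSS25], whose proof we have not been able to consult.

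Our proof identifies no manifold and works directly with the computed points. It uses two facts.

- Near a strong minimizer $\bar x$, a small $\varepsilon$-subgradient at $p$ determines $p-\bar x$ to first order, provided $\varepsilon$ is small enough (Lemma 3). Hence the predictor reduces the error superlinearly.
- The corrector does not increase the distance to $\bar x$. The objective gap at its output is at most a constant times the squared error of its input (Lemma 4(ii)). Hence the corrected point passes the descent test.

Together they give all the conclusions of [MS05, Theorem 15] under fewer hypotheses. Only elementary convex analysis is used without proof, and all citations are for attribution.

Section 2 establishes the first fact and Section 3 the second. Section 4 recalls the algorithm. Section 5 proves global convergence and then the main result, Theorem 8.

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and lin and ri for linear hull and relative interior. For $\varepsilon\ge0$, the inclusion $s\in\partial_\varepsilon f(p)$ means that

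$$f(p)\le f(z)+s^\top(p-z)+\varepsilon\quad\text{for all } z\in\mathbb R^n. \tag{1}$$

For $\mu>0$, the proximal point $p_\mu(x)$ is the minimizer of $f+\frac\mu2|\cdot-x|^2$. It satisfies $\mu(x-p_\mu(x))\in\partial f(p_\mu(x))$.

## 2 $\mathcal{VU}$-theory at a strong minimizer

### 2.1 The $\mathcal U$-Lagrangian and growth of $f$

Let $\bar x$ minimize $f$, and put $\mathcal V:=\operatorname{lin}\partial f(\bar x)$ and $\mathcal U:=\mathcal V^\perp$. Fix an orthonormal basis matrix $\bar U$ for $\mathcal U$, so that $P:=I-\bar U\bar U^\top$ is the orthogonal projection onto $\mathcal V$. The $\mathcal U$-Lagrangian of [LOS00] for the zero subgradient, written $L_{\mathcal U}(u;0)$ in [MS05], is

$$L(u):=\inf_{v\in\mathcal V} f(\bar x+\bar Uu+v).$$

**Definition 1** The point $\bar x$ is a *strong minimizer* if $0\in\operatorname{ri}\partial f(\bar x)$ and, for some symmetric positive definite matrix $\bar H$,

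$$L(u)=f(\bar x)+\tfrac12u^\top\bar Hu+o(|u|^2)\quad\text{as }u\to0. \tag{2}$$

In [MS05, Definition 10], $L$ is required to have a positive definite Hessian at $0$. Since $0$ minimizes $L$, this gives (2) with $\bar H=\nabla^2L(0)$.

For the rest of this section $\bar x$ is a strong minimizer, and we translate so that $\bar x=0$ and $f(\bar x)=0$. The following bounds are known; see [LOS00] and [LO01].

**Lemma 2** *There are $\delta,c>0$ such that*

$$f(z)\ge\delta|Pz|\quad\text{for all } z, \tag{3}$$

$$f(z)\ge c|z|^2\quad\text{for all } z \text{ near } 0. \tag{4}$$

*Moreover, $0$ is the only minimizer of $f$, the level sets of $f$ are compact, and the infimum defining $L$ is attained.*

**Proof.** Since $0\in\operatorname{ri}\partial f(0)$, there is $\delta>0$ such that $\partial f(0)$ contains every $g\in\mathcal V$ with $|g|\le\delta$. Maximizing over these $g$ in $f(z)\ge g^\top z$ gives (3).

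Near $0$, (3) bounds $|Pz|^2$ by a multiple of $f(z)$. The same is true of $|\bar U^\top z|^2$, by (2) and $L(\bar U^\top z)\le f(z)$. Adding the two bounds gives (4).

By (4) and convexity, $f(z)\ge cr|z|$ whenever $|z|\ge r$, for any small $r>0$. The remaining claims follow, because $f$ is continuous. □

### 2.2 Relating $\varepsilon$-subgradients to points

A second-order expansion of a convex function classically yields a first-order expansion of its subdifferential; see [LS96] and [Roc99]. The next lemma is a version of this principle for $\varepsilon$-subgradients, when only $L$ has an expansion. For exact subgradients of partly smooth functions, compare the formula $\bar U\bar H^{-1}\bar U^\top$ for the derivative of $(\partial f)^{-1}$ recorded in [Liu26].

**Lemma 3** *Suppose that $s_k\in\partial_{\varepsilon_k}f(p_k)$, that $t_k:=|p_k|+|s_k|\to0$, and that $\varepsilon_k=o(t_k^2)$. Then*

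$$Pp_k=O(t_k^2)\qquad\text{and}\qquad \bar U^\top s_k=\bar H\bar U^\top p_k+o(t_k).$$

**Proof.** We omit the index $k$. Put $a:=\bar U^\top p$ and $b:=\bar H^{-1}\bar U^\top s$, both of which are $O(t)$. Choose $q\in\bar Ub+\mathcal V$ with $f(q)=L(b)$.

By (2), $f(q)=O(t^2)$. By (1) with $z=0$, $f(p)\le s^\top p+\varepsilon=O(t^2)$. So (3) shows that $Pp$ and $Pq$ are $O(t^2)$. This proves the first claim and gives $p-q=\bar U(a-b)+O(t^2)$.

Now (1) with $z=q$, together with $\bar U^\top s=\bar Hb$, yields

$$L(a)-L(b)\le f(p)-f(q)\le s^\top(p-q)+\varepsilon=b^\top\bar H(a-b)+o(t^2).$$

Expanding the left side by (2) and rearranging, we obtain

$$\tfrac12(a-b)^\top\bar H(a-b)\le o(t^2).$$

Hence $a-b=o(t)$, which is the second claim. □

## 3 The bundle subroutine

The subroutine of [MS05, Section 3] takes a center $x$, a prox-parameter $\mu>0$ and a tolerance $\sigma\in(0,1/2]$. It keeps finitely many linearizations

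$$\ell_i(z):=f(y_i)+g_i^\top(z-y_i),\qquad g_i\in\partial f(y_i),\quad i\in\mathcal B,$$

initially including one at $x$. With $\varphi:=\max_{i\in\mathcal B}\ell_i\le f$, one pass consists of the following steps.

1. Compute $p:=\operatorname{argmin}\{\varphi+\frac\mu2|\cdot-x|^2\}$ and $\varepsilon:=f(p)-\varphi(p)$.
2. Let $\hat{\mathcal B}$ consist of the indices with $\ell_i(p)=\varphi(p)$ and the index of a new linearization at $p$.
3. Compute the element $s$ of least norm in $G:=\operatorname{conv}\{g_i:i\in\hat{\mathcal B}\}$.
4. Take the differences $g_i-g_j$, for $i,j\in\hat{\mathcal B}$ with $g_i^\top s=g_j^\top s=|s|^2$. Let $U$ be an orthonormal basis matrix for their orthogonal complement.

Steps 1 and 3 solve the problems called $\chi$-QP and $\gamma$-QP in [MS05]. The subroutine returns $(\varepsilon,p,s,U)$ if

$$\varepsilon\le\frac\sigma\mu|s|^2. \tag{5}$$

Otherwise it makes another pass with $\mathcal B:=\hat{\mathcal B}$.

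Items (i) and (iii) below come from [MS05, Lemma 5]. Item (ii) is a standard kind of estimate for proximal steps with relative error; compare [SS99].

**Lemma 4** *The output of the subroutine satisfies*

*(i) $s\in\partial_\varepsilon f(p)$ and $|U^\top s|=|s|\le\mu|x-p|$;*

*(ii) $f(p)+\frac\mu2|p-z|^2\le f(z)+\frac\mu2|x-z|^2$ for all $z\in\mathbb R^n$;*

*(iii) $\mu|p-p_\mu(x)|^2\le\varepsilon$.*

**Proof.** For $i\in\hat{\mathcal B}$ we have $\ell_i\le f$ and $\ell_i(p)\ge f(p)-\varepsilon$. Hence $G\subset\partial_\varepsilon f(p)$. Optimality in step 1 gives $\mu(x-p)\in\partial\varphi(p)\subset G$, so $|s|\le\mu|x-p|$. The vector $s$ is orthogonal to the differences in step 4, so it lies in the range of $U$. This proves (i).

Since $\mu(x-p)\in\partial_\varepsilon f(p)$,

$$f(p)-f(z)\le\mu(x-p)^\top(p-z)+\varepsilon\quad\text{for all } z. \tag{6}$$

By (5), (i) and $\sigma\le1/2$, we have $\varepsilon\le\frac\mu2|x-p|^2$. The right side of (6) is therefore at most $\frac\mu2(|x-z|^2-|p-z|^2)$, which proves (ii).

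For (iii), take $z=p_\mu(x)$ and add to (6) the subgradient inequality $f(z)-f(p)\le\mu(x-z)^\top(z-p)$. □

## 4 The $\mathcal{VU}$-algorithm

The following is [MS05, Algorithm 6], with the stopping tolerance set to zero as in the convergence analysis there.

**Algorithm 5** Fix $\underline\mu>0$ and $m\in(0,1)$. Start from a point $p_0$, a subgradient $s_0\in\partial f(p_0)$ and a matrix $U_0$ with orthonormal columns. For $k=0,1,\dots$, stop if $s_k=0$, and otherwise perform these steps.

*Predictor.* Choose a positive definite matrix $H_k$ and set
$$x^c_{k+1}:=p_k-U_kH_k^{-1}U_k^\top s_k.$$

*Corrector.* Choose $\mu_{k+1}\ge\underline\mu$ and $\sigma_{k+1}\in(0,1/2]$. Run the subroutine with these parameters and center $x^c_{k+1}$. Its output is the candidate $(\varepsilon^c_{k+1},p^c_{k+1},s^c_{k+1},U^c_{k+1})$.

*Descent test.* If
$$f(p^c_{k+1})+\frac m{2\mu_{k+1}}|s^c_{k+1}|^2\le f(p_k), \tag{7}$$
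set $x_{k+1}:=x^c_{k+1}$ and accept the candidate as $(\varepsilon_{k+1},p_{k+1},s_{k+1},U_{k+1})$. If not, find $x_{k+1}$ on the line through $p_k$ and $p^c_{k+1}$ with $f(x_{k+1})\le f(p_k)$. Then obtain $(\varepsilon_{k+1},p_{k+1},s_{k+1},U_{k+1})$ by running the subroutine with the same parameters and center $x_{k+1}$. □

In either case, for $k\ge1$ the quadruple $(\varepsilon_k,p_k,s_k,U_k)$ is an output of the subroutine for the input $(x_k,\mu_k,\sigma_k)$.

## 5 Convergence properties

We keep the standing assumptions under which [MS05, Theorems 9 and 15] are stated: every run of the subroutine terminates, and the algorithm does not stop. In particular, $s_k\ne0$ for all $k$.

### 5.1 Global convergence

The next result and its argument are those of [MS05, Theorem 9 and Corollary 11]. We include the proof for completeness.

**Theorem 6** *Suppose that $\mu_k\le\bar\mu$ for all $k$.*

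*(i) The values $f(p_k)$ decrease. Either they tend to $-\infty$, or $s_k\to0$ and $\varepsilon_k\to0$.*

*(ii) If $f$ is bounded below, every accumulation point of $\{p_k\}$ is a minimizer.*

*(iii) If $\bar x$ is a strong minimizer, then $p_k\to\bar x$.*

**Proof.** Every iteration satisfies

$$f(p_{k+1})+\frac m{2\bar\mu}|s_{k+1}|^2\le f(p_k).$$

If the candidate is accepted, this follows from (7). Otherwise it follows from Lemma 4(i) and (ii) with $z=x_{k+1}$, which give

$$f(p_{k+1})+\frac1{2\mu_{k+1}}|s_{k+1}|^2\le f(x_{k+1})\le f(p_k).$$

If the values are bounded below, summing over $k$ gives $s_k\to0$, and then (5) gives $\varepsilon_k\to0$. This proves (i). Passing to the limit in (1) gives (ii). Item (iii) follows because, by Lemma 2, the level sets are compact and the minimizer is unique. □

### 5.2 Superlinear convergence

We use the following assumptions.

**(A1)** $\bar x$ is a strong minimizer of $f$.

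**(A2)** $\mu_k\le\bar\mu$ for all $k$, the sequence $\{H_k^{-1}\}$ is bounded, and $\sigma_k\to0$.

**(A3)** For large $k$ the matrix $U_k$ has $\dim\mathcal U$ columns, and there are orthogonal matrices $Q_k$ with $U_kQ_k^\top\to\bar U$.

**(A4)** $(Q_kH_kQ_k^\top-\bar H)u_k=o(|s_k|)+o(|u_k|)$, where $u_k:=\bar U^\top(p_{\mu_k}(x_k)-\bar x)$.

**Remark 7** Theorem 15 of [MS05] has hypotheses (S)(a)–(e). Assumptions (A2), (A3) and (A4) are exactly (S)(b), (S)(d) and (S)(e). Assumption (S)(a) asks for a strong minimizer and a primal-dual track, so it implies (A1). Assumption (S)(c), on approximation of the dual track, is omitted here.

That theorem asserts item (i) below. It also asserts the rate in item (ii), under the further condition $\sigma_{k+1}\le\min\{1/(k+2),|s_k|^2/|s_0|^2\}$. It is therefore contained in Theorem 8. □

The predictor estimate in the proof follows the pattern of Dennis and Moré [DM74]. The last step compares a proximal upper bound with quadratic growth, an idea also used to justify unit steps in [TSP18].

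**Theorem 8** *Suppose that (A1)–(A4) hold. Then $p_k\to\bar x$, and*

*(i) $p^c_{k+1}-\bar x=o(|p_k-\bar x|)$;*

*(ii) the test (7) holds for all large $k$, so that $p_{k+1}-\bar x=o(|p_k-\bar x|)$.*

**Proof.** Translate so that $\bar x=0$ and $f(\bar x)=0$. Replacing $(U_k,H_k)$ by $(U_kQ_k^\top,Q_kH_kQ_k^\top)$ changes none of $x^c_{k+1}$, $|U_k^\top s_k|$ and $|H_k^{-1}|$. We may thus take $Q_k=I$.

By Theorem 6, the positive numbers $t_k:=|p_k|+|s_k|$ tend to $0$. By (5) and (A2), $\varepsilon_k\le\sigma_k|s_k|^2/\underline\mu=o(t_k^2)$. So Lemma 3 applies.

*Predictor.* Lemma 4(iii) gives $u_k=\bar U^\top p_k+o(t_k)$. Hence, by Lemma 3,

$$p_k=\bar Uu_k+o(t_k)\qquad\text{and}\qquad\bar U^\top s_k=\bar Hu_k+o(t_k).$$

Since $u_k$ and $s_k$ are $O(t_k)$, (A3) and (A4) allow us to replace $\bar U$ by $U_k$ and $\bar H$ by $H_k$ in these two relations. As $\{H_k^{-1}\}$ is bounded, it follows that

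$$x^c_{k+1}=(p_k-U_ku_k)-U_kH_k^{-1}(U_k^\top s_k-H_ku_k)=o(t_k).$$

Moreover, Lemma 4(i), (A3) and Lemma 3 give

$$|s_k|=|U_k^\top s_k|=|\bar U^\top s_k|+o(t_k)\le|\bar H|\,|p_k|+o(t_k).$$

Adding $|p_k|$ to both sides and absorbing the last term gives $t_k=O(|p_k|)$. Therefore

$$x^c_{k+1}=o(|p_k|). \tag{8}$$

*Corrector.* Lemma 4(ii) with $z=0$ reads

$$f(p^c_{k+1})+\frac{\mu_{k+1}}2|p^c_{k+1}|^2\le\frac{\mu_{k+1}}2|x^c_{k+1}|^2. \tag{9}$$

Since $f\ge0$, we get $|p^c_{k+1}|\le|x^c_{k+1}|$. With (8), this proves (i).

*Descent test.* By Lemma 4(i), $|s^c_{k+1}|\le\mu_{k+1}|x^c_{k+1}-p^c_{k+1}|\le2\mu_{k+1}|x^c_{k+1}|$. Combining this with (9) and (8) gives

$$f(p^c_{k+1})+\frac m{2\mu_{k+1}}|s^c_{k+1}|^2\le\Big(\frac12+2m\Big)\bar\mu\,|x^c_{k+1}|^2=o(|p_k|^2).$$

On the other hand, $f(p_k)\ge c|p_k|^2$ for large $k$, by (4). So for large $k$ the test (7) holds and $p_{k+1}=p^c_{k+1}$. Item (ii) now follows from (i). □

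## Concluding remarks

The proof uses the structure of $f$ only through (2) and (3), and these do not imply that a track exists. For example, $f(u,v)=\max\{u^2/2,|v|\}$ has $\partial f(0)=\{0\}\times[-1,1]$ and $L(u)=u^2/2$, so (A1) holds. A primal track in the sense of [MS05, Definition 1] would require one value $v(u)$ to minimize $f(u,v)-\gamma v$ for every $\gamma\in(-1,1)$. This is impossible for $u\ne0$, since for $\gamma\neq0$ the unique minimizer is $\operatorname{sign}(\gamma)\,u^2/2$.

As in [MS05], (A3) and (A4) are hypotheses on the matrices that the algorithm generates. We have not addressed when they hold, and smooth substructure may well be needed to verify them for a given class of functions.

## References

[BIM23] G. Bareilles, F. Iutzeler, and J. Malick. Newton acceleration on manifolds identified by proximal gradient methods. *Math. Program.*, 200:37–70, 2023. arXiv:2012.12936.

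[DHM06] A. Daniilidis, W. Hare, and J. Malick. Geometrical interpretation of the predictor-corrector type algorithms in structured optimization problems. *Optimization*, 55:481–503, 2006.

[DM74] J.E. Dennis and J.J. Moré. A characterization of superlinear convergence and its application to quasi-Newton methods. *Math. Comp.*, 28:549–560, 1974.

[HPS20] W. Hare, C. Planiden, and C. Sagastizábal. A derivative-free $\mathcal{VU}$-algorithm for convex finite-max problems. *Optim. Methods Softw.*, 35:521–559, 2020. arXiv:1903.11184.

[Liu26] S. Liu. A $\mathcal{VU}$-calculus for composite functions and the $\mathcal U$-Hessian of partly smooth functions. Preprint, arXiv:2609.18683, 2026.

[LO01] C. Lemaréchal and F. Oustry. Growth conditions and $\mathcal U$-Lagrangians. *Set-Valued Anal.*, 9:123–129, 2001.

[LOS00] C. Lemaréchal, F. Oustry, and C. Sagastizábal. The $\mathcal U$-Lagrangian of a convex function. *Trans. Amer. Math. Soc.*, 352:711–729, 2000.

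[LS96] C. Lemaréchal and C. Sagastizábal. More than first-order developments of convex functions: primal-dual relations. *J. Convex Anal.*, 3(2), 1996.

[LSS25] S. Liu, C. Sagastizábal, and M. Solodov. Proximal gradient $\mathcal{VU}$-method with superlinear convergence for nonsmooth convex optimization. *SIAM J. Optim.*, 2025.

[MS02] R. Mifflin and C. Sagastizábal. Proximal points are on the fast track. *J. Convex Anal.*, 9:563–579, 2002.

[MS05] R. Mifflin and C. Sagastizábal. A $\mathcal{VU}$-algorithm for convex minimization. *Math. Program.*, 104:583–608, 2005.

[Roc99] R.T. Rockafellar. Second-order convex analysis. *J. Nonlinear Convex Anal.*, 1:1–16, 1999.

[SS99] M.V. Solodov and B.F. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Anal.*, 7:323–345, 1999.

[TSP18] A. Themelis, L. Stella, and P. Patrinos. Forward-backward envelope for the sum of two nonconvex functions: further properties and nonmonotone linesearch algorithms. *SIAM J. Optim.*, 28:2274–2303, 2018.
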